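\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the LaSalle-Yoshizawa Corollaries for Nonsmooth Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the LaSalle-Yoshizawa
corollaries of Fischer, Kamalapurkar, and Dixon for Filippov solutions of
nonautonomous systems. One integration of the Lyapunov inequality bounds a sum
of two nonnegative terms. The first term confines the state to a ball, and the
second limits the number of time steps on which the dissipation can be large.
The proof uses no invariant sets, monotonicity lemma, improper integrals, or
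subsequences, and it does not invoke Barbalat's Lemma.
\end{abstract}

\section{Introduction}

The LaSalle-Yoshizawa Theorem concludes that $W(x(t))\to0$ from a bound
$\dot V\le-W(x)$ in which $W$ is only semi-definite. Fischer, Kamalapurkar, and
Dixon \cite{FKD12,FKD13} extended it to discontinuous systems, and a version for
switched systems followed in \cite{KRPTD}. As in the smooth case
\cite[Theorem 8.4]{Khalil}, the proof in \cite{FKD12} shows that $V$ is monotone
along the solution, traps the solution in nested sublevel sets, proves that an
improper integral converges, and applies Barbalat's Lemma \cite{Barbalat}. That
lemma is in turn proved either by contradiction along a separated subsequence
(see \cite{KC,Saoud} for short versions for nonnegative functions) or directly,
from the Cauchy criterion and an estimate by the tail of the integral \cite{FW}.

In this note, that chain is replaced by one inequality and a count on a fixed
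time grid. The chain rule needed for the set-valued form of the result is also
proved, directly from the definitions. Two ideas are borrowed. The observation
that a large value of a uniformly continuous function costs a fixed area is
Barbalat's, and the use of regularity in both time directions comes from
\cite{PS,SP,BC}. The contribution is a shorter route to a known theorem, rather
than a new principle.

\section{Preliminaries}

Let $\mathcal D\subset\mathbb R^n$ be a domain containing the origin, and let
$B_r$ be the closed ball of radius $r$ about the origin. The system under study
is
\begin{equation}
\dot x=f(x,t),\label{eq:sys}
\end{equation}
with $f:\mathcal D\times[0,\infty)\to\mathbb R^n$ Lebesgue measurable and
essentially locally bounded.

\begin{defn}\label{def:sol}
\textbf{(Filippov Solution)} \cite{Filippov} A solution of (\ref{eq:sys}) with
initial time $t_0\ge0$ is an absolutely continuous function
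$x:[t_0,\infty)\to\mathcal D$ such that $\dot x(t)\in K[f](x(t),t)$ almost
everywhere (a.e.). Here
\[
K[f](y,t)\triangleq\bigcap_{\delta>0}\ \bigcap_{\mu N=0}
\overline{\mathrm{co}}\,f\bigl(B(y,\delta)\setminus N,t\bigr),
\]
$\mu$ is Lebesgue measure, $\overline{\mathrm{co}}$ is the closed convex hull,
and $B(y,\delta)$ is the open ball of radius $\delta$ about $y$.
\end{defn}

Absolute continuity has two meanings on an unbounded interval. The results below
hold under either of the following conventions.
\begin{itemize}
\item[(A)] The function $x$ is absolutely continuous on all of $[t_0,\infty)$ in
the $\varepsilon$-$\delta$ sense. This is the meaning used in \cite{FKD12},
where uniform continuity is inferred from absolute continuity.
\item[(B)] The function $x$ is absolutely continuous on compact intervals, and
the local bound on $f$ is uniform in $t$, as in \cite{KRPTD}. That is, $f$ is
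essentially bounded on $C\times[0,\infty)$ for each compact
$C\subset\mathcal D$.
\end{itemize}
With neither convention the results are false; see Remark \ref{rem:example}.

In both cases, \emph{a solution that stays in a ball $B_r\subset\mathcal D$ is
uniformly continuous}. Under (A), this is the definition applied to a single
interval. Under (B), take $R>r$ with $B_R\subset\mathcal D$, and let $M>0$ be an
essential bound for $\|f\|$ on $B_R\times[0,\infty)$. By Fubini's theorem, for
almost every $t$ the bound $\|f(\cdot,t)\|\le M$ holds a.e.\ on $B_R$, so that
$K[f](y,t)\subset B_M$ for all $y\in B_r$. Hence $\|\dot x\|\le M$ a.e., and $x$
is Lipschitz.

Throughout, $V:\mathcal D\times[0,\infty)\to\mathbb R$ is locally
Lipschitz,\footnote{This adds nothing to the hypotheses of \cite{FKD12}, where
$V$ is regular. Clarke's notion of regularity presupposes it. It also follows
from the finiteness of $V^o(z,\pm e_i)$ in Definition \ref{def:reg}, which
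bounds the difference quotients near $z$ in each coordinate direction $e_i$.}
and along a solution we write
\[
v(t)\triangleq V(x(t),t).
\]
On compact intervals, $v$ is a Lipschitz function of an absolutely continuous
curve, so it is absolutely continuous. The rest of this section is needed only
for Corollary \ref{cor:all}.

\begin{defn}\label{def:reg}
\textbf{(Regular Function)} \cite{Clarke} The function $V$ is regular if, at
each point $z=(y,t)$ and in each direction $d$, the directional derivative
\[
V'(z,d)\triangleq\lim_{h\downarrow0}\frac{V(z+hd)-V(z)}{h}
\]
exists and equals the generalized directional derivative
\[
V^o(z,d)\triangleq\limsup_{\zeta\to z,\ h\downarrow0}
\frac{V(\zeta+hd)-V(\zeta)}{h}.
\]
\end{defn}

\begin{defn}\label{def:grad}
\textbf{(Generalized Gradient)} \cite{Clarke} The set $\partial V(z)$ is the
closed convex hull of all limits of $\nabla V(z_i)$, where $z_i\to z$ through
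points at which $V$ is differentiable.
\end{defn}

\begin{lem}\label{lem:chain}
\textbf{\emph{(Chain Rule)}} \cite{PS,SP} If $V$ is regular, then every solution
of (\ref{eq:sys}) satisfies $\dot v(t)\in\dot{\tilde V}(x(t),t)$ a.e., where
\[
\dot{\tilde V}(y,t)\triangleq\bigcap_{\xi\in\partial V(y,t)}
\xi^T\begin{pmatrix}K[f](y,t)\\1\end{pmatrix}.
\]
\end{lem}

\begin{IEEEproof}
First, $\xi^Td\le V^o(z,d)$ for all $\xi\in\partial V(z)$. Indeed, any number
$a>V^o(z,d)$ bounds $(V(\zeta+hd)-V(\zeta))/h$ for $\zeta$ near $z$ and small
$h>0$. So $\nabla V(\zeta)^Td\le a$ wherever the gradient exists near $z$, and
this inequality passes to limits and closed convex hulls.

For almost every $t>t_0$, both $\dot v(t)$ and $\dot x(t)$ exist and
$\dot x(t)\in K[f](x(t),t)$. Fix such a $t$, and put $z=(x(t),t)$ and
$u=(\dot x(t),1)$. Since $V$ is Lipschitz near $z$, we have
$v(t\pm h)=V(z\pm hu)+o(h)$. Thus, for both signs and every
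$\xi\in\partial V(z)$,
\[
\pm\xi^Tu\le V^o(z,\pm u)=V'(z,\pm u)=\pm\dot v(t).
\]
Hence $\dot v(t)=\xi^Tu$ for every $\xi\in\partial V(z)$, which gives the claim.
\end{IEEEproof}

\begin{rem}
The usual proof (see, e.g., the proof of \cite[Theorem 11]{KDT}) quotes the
identity $V^o(z,d)=\max_{\xi\in\partial V(z)}\xi^Td$. For the set in Definition
\ref{def:grad}, that identity is a theorem of Clarke
\cite[Theorem 2.5.1]{Clarke} which rests on Rademacher's theorem. The proof
above needs only its elementary half.
\end{rem}

\section{Main Result}

The two statements in this section contain Corollaries 1 and 2 of \cite{FKD12}.
Several hypotheses made there are not used and are omitted: the bound on
$f(0,t)$, differentiability of $V$ in $x$, definiteness of $W_1$ and $W_2$, and,
in the first statement, regularity of $V$.

\begin{cor}\label{cor:one}
Let $V$ be locally Lipschitz, and let $W_1,W_2,W:\mathcal D\to[0,\infty)$ be
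continuous, with
\begin{equation}
W_1(y)\le V(y,t)\le W_2(y)\quad\forall y\in\mathcal D,\ \forall t\ge0.
\label{eq:bounds}
\end{equation}
Let $r,c>0$ satisfy $B_r\subset\mathcal D$ and $c<\min_{\|y\|=r}W_1(y)$. Suppose
that $x$ is a Filippov solution of (\ref{eq:sys}) with $x(t_0)\in B_r$,
$W_2(x(t_0))\le c$, and
\begin{equation}
\dot v(t)\le-W(x(t))\quad\text{a.e.}\label{eq:decay}
\end{equation}
Then $\|x(t)\|<r$ for all $t\ge t_0$, and $W(x(t))\to0$ as $t\to\infty$.
\end{cor}

\begin{IEEEproof}
Write $w(t)=W(x(t))$. Integrate (\ref{eq:decay}) over $[t_0,t]$. Since
(\ref{eq:bounds}) gives $v(t)\ge W_1(x(t))$ and $v(t_0)\le c$,
\begin{equation}
W_1(x(t))+\int_{t_0}^{t}w(s)\,ds\le c\qquad\forall t\ge t_0.\label{eq:key}
\end{equation}
Both terms are nonnegative, so each is at most $c$.

By the bound on the first term, $x$ never meets the sphere $\|y\|=r$. It is
continuous and starts in $B_r$, so $\|x(t)\|<r$ for all $t\ge t_0$.

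Now $x$ is uniformly continuous, and so is $W$ on the compact set $B_r$. Given
$\varepsilon>0$, we can therefore cut $[t_0,\infty)$ into steps of equal length
$h>0$, on each of which any two values of $w$ differ by at most $\varepsilon$.
If $w\ge2\varepsilon$ somewhere on a step, then $w\ge\varepsilon$ on all of it,
and the step adds at least $\varepsilon h$ to the second term of (\ref{eq:key}).
So there are at most $c/(\varepsilon h)$ such steps, and beyond them
$0\le w<2\varepsilon$.
\end{IEEEproof}

\begin{rem}
Under (B), the count is uniform. Choose $\delta>0$ so that
$|W(y)-W(y')|\le\varepsilon$ whenever $y,y'\in B_r$ and $\|y-y'\|\le\delta$.
Then $h=\delta/M$ is admissible, and $W(x(t))$ reaches $2\varepsilon$ on at most
$cM/(\varepsilon\delta)$ steps, independently of $t_0$ and of the solution.
\end{rem}

Condition (\ref{eq:decay}) concerns one solution. A bound on the set-valued
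derivative supplies it for all solutions at once.

\begin{cor}\label{cor:all}
Let $V,W_1,W_2,W,r$, and $c$ be as in Corollary \ref{cor:one}. Suppose that $V$
is regular and that
\begin{equation}
\dot{\tilde V}(y,t)\subset(-\infty,-W(y)]\quad
\forall y\in\mathcal D,\ \forall t\ge0.\label{eq:setdecay}
\end{equation}
Then every Filippov solution of (\ref{eq:sys}) with $x(t_0)\in B_r$ and
$W_2(x(t_0))\le c$ satisfies $\|x(t)\|<r$ for all $t\ge t_0$, and
$W(x(t))\to0$ as $t\to\infty$.
\end{cor}

\begin{IEEEproof}
By Lemma \ref{lem:chain} and (\ref{eq:setdecay}), every such solution satisfies
(\ref{eq:decay}). Apply Corollary \ref{cor:one}.
\end{IEEEproof}

The last two remarks are not part of the proof. They explain why its remaining
ingredients are needed.

\begin{rem}\label{rem:example}
Both corollaries fail, even with all the other hypotheses of \cite{FKD12}, if
solutions are only locally absolutely continuous and $f$ is bounded only on
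compact subsets of $\mathcal D\times[0,\infty)$. Consider the standard system
from adaptive control (cf.\ \cite[Example 10]{FW})
\[
\dot x_1=-x_1+a(t)x_2,\qquad\dot x_2=-a(t)x_1.
\]
For any smooth $a$, the right-hand side is smooth and vanishes at the origin,
and (\ref{eq:bounds}) and (\ref{eq:setdecay}) hold with
$V=W_1=W_2=\frac12\|x\|^2$ and $W=x_1^2$. Choose a smooth function $\theta$ that
equals $\pi/2$ at each integer $k\ge1$ and vanishes outside the intervals
$|t-k|<2^{-k-1}$, whose total length is $1$. Put
\[
a=\dot\theta+\sin\theta\cos\theta,\quad
\rho(t)=\exp\Bigl(-\int_0^t\sin^2\theta(s)\,ds\Bigr).
\]
Differentiation shows that $x=\rho\,(\sin\theta,\cos\theta)$ solves the system.
It starts at $(0,1)$, which is admissible for $r=2$ and $c=1$. However,
$W(x(k))=\rho(k)^2\ge e^{-2}$ for every integer $k\ge1$.
\end{rem}

\begin{rem}
Any proof of \cite[Corollary 1]{FKD12} also proves a case of Barbalat's Lemma,
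so some counterpart of the count must remain. Let $\phi\ge0$ be integrable and
continuously differentiable on $[0,\infty)$, with $\phi$ and $\dot\phi$ bounded.
On $\mathbb R^2$, take $f=(\dot\phi,0)$, $x=(\phi,1)$, $W(y)=|y_1|$, and
\[
V(y,t)=\frac{1+\int_t^\infty\phi(s)\,ds}{1+\phi(t)^2}\,\|y\|^2 .
\]
Then $V$ is continuously differentiable, it lies between two positive multiples
$W_1,W_2$ of $\|y\|^2$, and $\dot v=-\phi=-W(x)$. With $c=W_2(x(0))$ and $r$
large, the corollary asserts that $\phi(t)\to0$.
\end{rem}

\section{Conclusion}

Boundedness and convergence in the nonsmooth LaSalle-Yoshizawa Theorem are read
off from the two terms of (\ref{eq:key}). The argument uses the fundamental
theorem of calculus, the intermediate value theorem, and uniform continuity, and
it bounds the number of time steps on which the dissipation exceeds a given
level. Nonsmooth analysis enters only in passing from one solution to all
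solutions, and there the definitions suffice.

\end{document}
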